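\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathbf I}
\newcommand{\J}{\mathbf J}
\newcommand{\e}{\mathbf e}
\newcommand{\Y}{\mathbf Y_n}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{The Best Normal Approximation to Moran's $I$ in Large Networks and Its Cost for Assortativity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close to normal the null distribution of Moran's $I$ can be on a simple network with $n$ nodes and a Gaussian attribute. Its Kolmogorov distance to every normal law is at least $\exp(-C\log^2n)$. For infinitely many $n$ we construct a network where the distance is at most $\exp(-c\log^2n)$, which is smaller than every power of $1/n$. The obstruction is arithmetic, and it also describes the best networks. If the error is at most $n^{-a}$ with $a$ large, then the edge density, the coefficient of variation of the degrees, and the distance from Newman's assortativity to every normal law are all at least $n^{-C/a}$. Regular networks therefore cannot beat a fixed power of $1/n$. The networks on which Moran's $I$ is most nearly normal are dense and strongly heterogeneous, and on them assortativity is not asymptotically normal.
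\end{abstract}

\section{Introduction}

On which network is Moran's $I$ closest to a normal variable, and how close is it? Moran's coefficient \cite{moran} and Newman's assortativity \cite{newman} both measure the association between a node attribute and a network, and both are usually referred to a normal law. Central limit theorems for Moran's $I$ are given in \cite{cliff,sen,kp}. Its exact Gaussian null distribution is studied in \cite{tb}, and Edgeworth corrections for the corresponding test are derived in \cite{rr}. These works take the network as given, and the corrections are of polynomial size.

Ait Braham, Rivest and Duchesne \cite{source} recently treated the two statistics together and gave a spectral condition for the asymptotic normality of each. Dense regular networks attain the largest normalizing factor allowed by their theorem, and their simulations associate accurate approximations with moderate degree heterogeneity. They also observe that on dense heterogeneous networks the approximation can fail for assortativity while it remains adequate for Moran's $I$. One might expect from this that the best networks are regular. We prove that they all belong to the dense heterogeneous regime.

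The analytic background is known. The moments of a self-normalized Gaussian quadratic form go back to von Neumann \cite{vn}. The law of such a form is a Markov--Krein transform of the spectrum \cite{kerov,ff}, and the measure whose transform is Gaussian is the orthogonality measure of the associated Hermite polynomials \cite{aw,mp}. Our question is how far the spectrum of a matrix of zeros and ones can imitate this measure.

The closest work on such exact imitation is that of Sah, Sawhney and Zhu \cite{ssz}. They obtain graphs with a fixed number of prescribed subgraph counts, in the range typical of an Erd\H os--R\'enyi graph, and they also meet number-theoretic constraints. We must prescribe about $\log n$ quantities, on networks far from that range. Our construction builds on the block methods of Kharaghani \cite{khar} and Craigen \cite{craigen}, the first of which Nikiforov \cite{nik} applied to graph eigenvalues, and on the spectral decomposition of a two-fold lift \cite{bl}.

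This work finds the optimal accuracy up to the constant in the exponent, and shows what high accuracy implies for the degrees, for assortativity and for the integer $n$. To our knowledge, no family of networks with a superpolynomially small error was known. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Presentation of the statistics and of the error}

\subsection{Notation}

Let $A_n$ be the adjacency matrix of a simple network on $n\ge3$ nodes that is neither empty nor complete. We use the following notation.
\begin{itemize}
\item $\Id$ is the identity matrix, $\one$ and $\J$ are the vector and the matrix of ones, and $M_n=\Id-\J/n$.
\item $\mathbf d_n=A_n\one$ is the vector of degrees and $D_n=\operatorname{diag}(\mathbf d_n)$. The degrees have mean $\bar d_n$ and variance $s_{nd}^2$, and $CV_{nd}=s_{nd}/\bar d_n$.
\item $N=n-1$, and $p=\bar d_n/N$ is the edge density.
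\item $\mu_1,\dots,\mu_N$ are the eigenvalues of $B_n=M_nA_nM_n$ on $\one^\perp$. We put $\lambda_i=\mu_i+p$ and $P_k=\sum_i\lambda_i^k$.
\item $(x)_j=x(x+1)\cdots(x+j-1)$, $v_q$ is the valuation at the prime $q$, and $\|\cdot\|$ is the operator norm.
\item $c$ and $C$ are positive absolute constants that may change from line to line.
\end{itemize}

\subsection{The coefficients $I_n$ and $r_n$}

Under the null hypothesis the attribute values are independent with a common normal law. By invariance we may take $\Y\sim N_n(0,\Id)$. Moran's coefficient and the assortativity coefficient are
\[
I_n=\frac1{\bar d_n}\frac{\Y^\top B_n\Y}{\Y^\top M_n\Y},\qquad
r_n=\frac{\Y^\top\{A_n-\mathbf d_n\mathbf d_n^\top/(n\bar d_n)\}\Y}{\Y^\top\{D_n-\mathbf d_n\mathbf d_n^\top/(n\bar d_n)\}\Y}\in[-1,1].
\]

\subsection{The distance to normality}

For a random variable $T$ let
\[
\Delta(T)=\inf_{\mu\in\mathbb R,\ \sigma>0}\ \sup_x\Big|\Pp(T\le x)-\Phi\Big(\frac{x-\mu}{\sigma}\Big)\Big|.
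\]
A lower bound on $\Delta$ thus holds for every centering and scaling. We call a network \emph{$\ell$-normal} if the first $\ell$ moments of $I_n$ are exactly those of a normal law.

\section{Some closed form expressions for the moments of $I_n$}

\subsection{General Network}

Diagonalizing $B_n$ shows that $W_n=\bar d_nI_n+p$ is distributed as $\sum_i\lambda_iU_i^2$, with $U$ uniform on the unit sphere of $\mathbb R^N$. From $\tr B_n=-\bar d_n$ and $\tr B_n^2=n\bar d_n-\bar d_n^2-2s_{nd}^2$ we get $P_1=0$ and $P_2=nNp(1-p)-2s_{nd}^2$. Put $\tau=P_2/\{N(N+2)\}$. This number is rational, it would vanish only for the empty and complete networks, and
\begin{equation}\label{eq:tau}
0<\tau<\tfrac14,\qquad 2s_{nd}^2=N\big[n\{p(1-p)-\tau\}-\tau\big].
\end{equation}

Let $\gamma=N/2$. If $\Gamma$ is an independent gamma variable of shape $\gamma$, then $\Gamma W_n$ is distributed as $\sum_i\lambda_iZ_i^2/2$ with independent standard normal $Z_i$. Hence
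\begin{equation}\label{eq:vn}
\sum_{j\ge0}\frac{(\gamma)_j}{j!}\,\E(W_n^j)\,z^j=\prod_i(1-z\lambda_i)^{-1/2}=\exp\Big(\sum_{k\ge1}\frac{P_kz^k}{2k}\Big).
\end{equation}
In particular $W_n$ has mean $0$ and variance $2\tau$.

Let $\mathcal D_j(\beta_1,\beta_2,\dots)$ be the total weight of the Dyck paths of length $2j$, where a step up to height $i$ contributes the factor $\beta_i$. Define
\[
\beta_i=\tau(N+2i),\qquad P^*_{2j}=N\mathcal D_j(\beta_1,\beta_2,\dots),\qquad P^*_{2j+1}=0.
\]
The next lemma is a finite form of the known link with the associated Hermite polynomials.

\begin{lemma}\label{lem:crit}
A network is $\ell$-normal if and only if $P_k=P_k^*$ for all $k\le\ell$.
\end{lemma}

\begin{proof}
If $W_n$ is replaced by $G\sim N(0,2\tau)$, the left side of \eqref{eq:vn} becomes the formal series
\[
F_\gamma(z)=\sum_{j\ge0}\frac{(\gamma)_{2j}}{j!}\tau^jz^{2j}.
\]
Comparing coefficients gives $zF_\gamma'=\gamma(F_{\gamma+1}-F_\gamma)$ and $F_{\gamma+1}-F_\gamma=2\tau(\gamma+1)z^2F_{\gamma+2}$. Therefore
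\[
N+\frac{2zF_\gamma'}{F_\gamma}=N\frac{F_{\gamma+1}}{F_\gamma}
=\cfrac{N}{1-\cfrac{\beta_1z^2}{1-\cfrac{\beta_2z^2}{1-\cdots}}}=\sum_{k\ge0}P_k^*z^k,
\]
by the path expansion of a continued fraction \cite{flajolet}. So $F_\gamma=\exp\{\sum_{k\ge1}P_k^*z^k/(2k)\}$, and the lemma follows from \eqref{eq:vn}.
\end{proof}

\subsection{Split Network}\label{sec:split}

A \emph{sign matrix} has all its entries in $\{-1,1\}$. Given a sign matrix $X$ of order $h$, form a network on $n=2h+1$ nodes as follows. Take a clique of size $h$, an independent set of size $h$, and one node joined to the whole clique and to nothing else. Join node $i$ of the clique to node $j$ of the independent set when $X_{ij}=1$.

Let $K\ge2$ and $L=2K+1$. We assume that $h=2\kappa^2$ and that there are orthonormal vectors $\e_0=\one/\sqrt h,\e_1,\dots,\e_L$ with
\begin{equation}\label{eq:chain}
X\e_j=-X^\top\e_j=\kappa(\e_{j+1}-\e_{j-1}),\qquad 0\le j\le L.
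\end{equation}
A vector whose index is out of range is read as zero.

\begin{lemma}\label{lem:split}
Under \eqref{eq:chain} one has $p=1/2$, $\tau=1/8$ and $CV_{nd}=1/2$. The numbers $2\lambda_i$ are $\pm\sqrt{x_1},\dots,\pm\sqrt{x_h}$, where $0\le x_i\le1+\|X\|^2+\kappa^2$ and
\[
\sum_ix_i^j=\tr(\Id+XX^\top)^j,\qquad j\le K.
\]
In particular, the network is $(2K+1)$-normal if
\begin{equation}\label{eq:target}
\tr(\Id+XX^\top)^j=u_j^*:=h\,\mathcal D_j(h+1,h+2,\dots),\qquad j\le K.
\end{equation}
\end{lemma}

\begin{proof}
Since $\one^\top X\one=0$, we have $p=1/2$. With $\mathbf g=(\one,-\one,0)$,
\[
2A_n-\J+\Id=\tfrac12(\mathbf g\one^\top+\one\mathbf g^\top)+S,\qquad
S=\begin{pmatrix}-\Id&X&\one/2\\X^\top&\Id&-\one/2\\\one^\top/2&-\one^\top/2&0\end{pmatrix}.
\]
So the $2\lambda_i$ are the eigenvalues of $M_nSM_n$ on $\one^\perp$. Let $E$ be the span of the $\e_j$. The vectors $(y,y',0)$ with $y,y'\in E^\perp$ form an invariant subspace of $S$ orthogonal to $\one$. It contributes $\pm\sqrt x$ for each eigenvalue $x$ of $\Id+XX^\top$ on $E^\perp$.

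For $y\in E$ put $y^\pm=(y,\pm y,0)/\sqrt2$, and let $\mathbf o=(0,0,1)$. The matrix $S$ exchanges $E^+\oplus\mathbb R\mathbf o$ and $E^-$, with
\[
Sy^+=\{(X-\Id)y\}^-,\qquad S\mathbf o=\kappa\e_0^-.
\]
The first space contains $\one=2\kappa\e_0^++\mathbf o$. Moreover $S\one/\sqrt n=\kappa\mathbf v^-$, where $\mathbf v=(2\kappa\e_1-\e_0)/\sqrt n$ is a unit vector. As $X$ is skew-symmetric on $E$, the remaining $x_i$ are the eigenvalues on $E$ of
\[
\Id+\kappa^2(\Xi-\mathbf v\mathbf v^\top),\qquad\text{where }\ \Xi=\kappa^{-2}XX^\top+\e_0\e_0^\top.
\]
Now $\Xi\e_j=2\e_j-\e_{j-2}-\e_{j+2}$ for $j<L$. For $i\le K$ this gives $\e_0^\top\Xi^i\e_1=0$ and $\e_1^\top\Xi^i\e_1=\e_0^\top\Xi^i\e_0$, hence $\mathbf v^\top\Xi^i\mathbf v=\e_0^\top\Xi^i\e_0$. The trace of $(\Xi-\mathbf v\mathbf v^\top)^j$ depends on $\mathbf v$ only through these numbers with $i<j$. We may thus replace $\mathbf v$ by $\e_0$, which proves the trace identity.

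The case $j=1$ gives $\tau=1/8$, and \eqref{eq:tau} then gives $s_{nd}=N/4$. Finally $4\beta_i=h+i$, so the last assertion follows from Lemma~\ref{lem:crit}.
\end{proof}

\section{Optimal Accuracy of the Normal Approximation}\label{sec:main}

The first theorem answers the opening question. Both theorems of this section are proved in Section~\ref{sec:proofs}.

\begin{theorem}[Optimal accuracy for $I_n$]\label{thm:opt}\leavevmode
\begin{itemize}
\item[(i)] A network on $n$ nodes can be $\ell$-normal only if $\ell\le C\log n$, and it always satisfies
\[
\Delta(I_n)\ge\exp(-C\log^2n).
\]
\item[(ii)] For infinitely many $n$ there is a split network with $p=CV_{nd}=1/2$ and $\|B_n\|\le C\sqrt n$ that is $\lfloor c\log n\rfloor$-normal and satisfies
\[
\sup_x\big|\Pp\{(n-1)I_n+1\le x\}-\Phi(x)\big|\le\exp(-c\log^2n).
\]
\end{itemize}
\end{theorem}

The next theorem shows that the density and the heterogeneity in part (ii) are forced, and that part (ii) cannot hold for all large $n$.

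\begin{theorem}[Consequences of high accuracy]\label{thm:cost}
There is an absolute constant $a_0$ such that, if $a\ge a_0$ and $\Delta(I_n)\le n^{-a}$, then
\begin{itemize}
\item[(i)] $p\ge n^{-C/a}$ and $CV_{nd}\ge n^{-C/a}$;
\item[(ii)] $\Delta(r_n)\ge n^{-C/a}$;
\item[(iii)] some integer in $[n-1,n+C]$ is divisible by $q^{\lceil ca\rceil}$ for a prime $q$.
\end{itemize}
\end{theorem}

The exponent $a$ may depend on $n$. When it has order $\log n$, the lower bounds in (i) and (ii) are positive constants.

\section{Some applications of Theorems \ref{thm:opt} and \ref{thm:cost}}

\subsection{Regular networks, sparse networks and typical sizes}

\begin{corollary}\label{cor:poly}\leavevmode
\begin{itemize}
\item[(i)] If $\min(p,CV_{nd})\le n^{-\varepsilon}$ with $0<\varepsilon\le1$, then $\Delta(I_n)\ge n^{-C/\varepsilon}$. In particular, every regular network has $\Delta(I_n)\ge n^{-C}$.
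\item[(ii)] Every network has $\max\{\Delta(I_n),\Delta(r_n)\}\ge n^{-C}$.
\item[(iii)] For fixed $a$, the integers $n$ for which some network has $\Delta(I_n)\le n^{-a}$ have upper density at most $Ce^{-ca}$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:cost}(i) with $a$ a large multiple of $1/\varepsilon$. For (ii), apply Theorem~\ref{thm:cost}(ii) with $a$ a large constant. For (iii), when $a$ is large, Theorem~\ref{thm:cost}(iii) bounds the density by $C\sum_qq^{-ca}$.
\end{proof}

Part (i) covers the star, path, community, bounded-degree and dense regular networks of \cite{source}.

\subsection{Dense heterogeneous networks}

The matrix in the numerator of $r_n$ annihilates $\one$. Multiplying it by $M_n$ on both sides gives, for an irregular network,
\begin{equation}\label{eq:rankone}
A_n-\frac{\mathbf d_n\mathbf d_n^\top}{n\bar d_n}=B_n-\theta\,\mathbf u\mathbf u^\top,\qquad
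\theta=\frac{s_{nd}^2}{\bar d_n}\le n,\qquad \mathbf u=\frac{M_n\mathbf d_n}{|M_n\mathbf d_n|}.
\end{equation}

\begin{corollary}\label{cor:limit}
Fix $\varepsilon>0$. Along any sequence of networks with $n\to\infty$ and $\Delta(I_n)\le\exp(-\varepsilon\log^2n)$, no centering and scaling makes $r_n$ asymptotically normal. For the networks of Theorem~\ref{thm:opt}(ii),
\[
nr_n\xrightarrow[n\to\infty]{\mathcal L}-1+Z_0-\tfrac14Z_1^2,
\]
with $Z_0,Z_1$ independent standard normal variables.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:cost}(ii) with $a=\varepsilon\log n$. For the second, $\theta/n\to1/8$ and $\Y^\top B_n\Y/n$ converges in law to $(Z_0-1)/2$. Compressing $B_n$ to $\mathbf u^\perp$ changes it by a matrix of rank at most two and norm $O(\sqrt n)$. This leaves the limit unchanged and makes the form independent of $\mathbf u^\top\Y$. The denominator of $r_n$, divided by $n^2/2$, tends to $1$ in probability by \eqref{eq:denom} below. The claim now follows from \eqref{eq:rankone}.
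\end{proof}

The dense heterogeneous network simulated in \cite[Table S5]{source} for $n=100$ has nearly the same density and coefficient of variation as our split networks. Corollary~\ref{cor:limit} shows that the contrast observed there between the two statistics is unavoidable at the optimum for $I_n$.

\section{The proofs of Theorems \ref{thm:opt} and \ref{thm:cost}}\label{sec:proofs}

\subsection{Evaluation of the denominators of $\tau$ and $p$}

\begin{lemma}\label{lem:arith}
There is an absolute constant $k_0$ such that every $2k$-normal network with $k\ge k_0$ has the following properties.
\begin{itemize}
\item[(a)] $k\le C\log n$, and one of $N,\dots,N+2k_0$ is divisible by $q^{\lceil k/24\rceil}$ for a prime $q$.
\item[(b)] $\tau$ and $p$ have a common denominator at most $n^{C/k}$.
\end{itemize}
\end{lemma}

\begin{proof}
Cramer's rule, in an orthonormal basis containing $\one/\sqrt n$, gives
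\begin{equation}\label{eq:integral}
n\prod_i(x-\mu_i)=\one^\top\operatorname{adj}(x\Id-A_n)\one\in\Z[x].
\end{equation}
By the Cauchy--Binet formula,
\[
H_k:=\det(P_{i+j})_{0\le i,j\le k}=\sum_{|S|=k+1}\ \prod_{i<j\text{ in }S}(\mu_i-\mu_j)^2.
\]
This symmetric integer polynomial has degree at most $2k$ in each $\mu_i$. It is therefore an integer polynomial of total degree at most $2k$ in the elementary symmetric functions, and $n^{2k}H_k\in\Z$. On the other hand, the Hankel determinant of order $k+1$ of the continued fraction in Lemma~\ref{lem:crit} is $N^{k+1}\prod_{i\le k}\beta_1\cdots\beta_i$; see \cite[Theorem 11]{kratt}. Thus
\begin{equation}\label{eq:hankel}
n^{2k}N^{k+1}\,\tau^{k(k+1)/2}\prod_{i=1}^k\prod_{j=1}^i(N+2j)\in\Z.
\end{equation}

\emph{The denominator of $\tau$.} Call it $b$. Since $0<\tau<1/4$, we have $b\ge5$. Let $b'$ be the product of the maximal prime powers dividing $b$, leaving out a factor equal to $2$ or $4$. Then $b'\ge3$ and $b\le4b'$. Let $q^\alpha$ be one of the factors of $b'$, and put $\nu_k=\max_{0\le i\le2k}v_q(N+i)$.

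If $j_0$ maximizes $v_q(N+2j)$ over $1\le j\le i$, then $v_q(N+2j)\le v_q\{2(j-j_0)\}$ for the other $j$. Hence
\[
v_q\Big(\prod_{j=1}^i(N+2j)\Big)\le\nu_k+v_q(2^ii!)\le\nu_k+\zeta i,
\]
with $\zeta=2$ if $q=2$ and $\zeta=1/2$ otherwise. In both cases $\alpha-\zeta\ge\alpha/3$. Taking valuations in \eqref{eq:hankel} gives $(\alpha-\zeta)k(k+1)/2\le(4k+1)\nu_k$, so $\nu_k\ge\alpha k/24$. The same inequality holds with any $l\le k$ in place of $k$.

Choose $k_0$ so that $2^{l/24}>2l+2$ for $l\ge k_0$. For $k_0\le l<k$, at most one of $N,\dots,N+2l+2$ has valuation at least $l/24$, and so $\nu_{l+1}=\nu_l$. It follows that $\nu_{k_0}\ge\alpha k/24$. Multiplying over the factors of $b'$,
\[
(b')^{k/24}\le\prod_{i=0}^{2k_0}(N+i)\le n^C.
\]
This proves (a), and also $4b\le n^{C/k}$.

\emph{The denominator of $p$.} Put $\tilde p=4bp$, and let $q$ now be a prime with $v_q(\tilde p)=-\alpha<0$. Since $nNp\in\Z$, it divides $N$ or $n$. We claim that $k\alpha\le v_q(nN)$. The denominator of $\tilde p$ is then at most $n^{2/k}$, which proves (b).

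Suppose that $q\mid N$. We have
\[
\sum_i(4b\mu_i)^k=\sum_{l=0}^k\binom kl(4b)^lP_l^*(-\tilde p)^{k-l},
\]
and $(4b)^lP^*_l\in N\Z$. The term $l=0$ has strictly the smallest valuation, namely $v_q(N)-k\alpha$. The left side lies in $\Z[1/n]$, so $k\alpha\le v_q(N)$.

Suppose that $e=v_q(n)\ge1$. If $q=2$, then $e\ge3$ because of the factor $4$ in $\tilde p$. So $e+1<q^e$ in all cases. The series $F_\gamma(4bz)$ has integer coefficients, because $4^l\binom{-N/2}{l}\in\Z$. Modulo $z^{k+1}$,
\[
\prod_i(1-4bz\mu_i)\equiv(1+\tilde pz)^N\,F_\gamma\Big(\frac{4bz}{1+\tilde pz}\Big)^{-2}.
\]
The coefficient of $z^j$ on the right is $\binom Nj\tilde p^j$ plus an integer polynomial in $\tilde p$ of lower degree. For $j<q^e$, the number $\binom Nj=\prod_{i\le j}(n-i)/i$ is prime to $q$, so this coefficient has valuation $-j\alpha$. By \eqref{eq:integral}, $j\alpha\le e$ for $j=\min(k,e+1)$. This rules out $j=e+1$, and so $k\alpha\le e$.
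\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}(i)}

We use two elementary facts. Let $T$ be at Kolmogorov distance $\delta\le1/10$ from a normal variable $G'$. First, if $\Pp(|T|\le R)\ge0.9$, then $\Pp(|G'|\le R)\ge0.7$, so the mean and the standard deviation of $G'$ are at most $2R$ in absolute value. Second, integration by parts gives
\begin{equation}\label{eq:mom}
|\E T^j-\E G'^j|\le\inf_{R>0}\big\{2R^j\delta+R^{-j}(\E T^{2j}+\E G'^{2j})\big\}\le3\sqrt{\delta(\E T^{2j}+\E G'^{2j})}.
\end{equation}

Let $\ell$ be the first index with $P_\ell\ne P^*_\ell$. Lemma~\ref{lem:arith}(a) shows that it exists and that $\ell\le C\log n$. It remains to prove
\begin{equation}\label{eq:gap}
\Delta(I_n)\ge n^{-C\ell}.
\end{equation}
The matrix $n^3N\,M_n(A_n+p\Id)M_n$ has integer entries. So with $R_0=n^3N^2(N+2)\le n^6$, both $R_0^\ell P_\ell$ and $R_0^\ell P^*_\ell$ are integers. For $G\sim N(0,2\tau)$, equation \eqref{eq:vn} and the bound $(\gamma)_\ell\le\ell!\gamma^\ell$ give
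\[
|\E W_n^\ell-\E G^\ell|=\frac{\ell!}{(\gamma)_\ell}\,\frac{|P_\ell-P_\ell^*|}{2\ell}\ge n^{-7\ell}.
\]

Let $G'$ be normal and at distance $\delta\le1/10$ from $W_n$. Since $|W_n|\le n$, the two facts above give $|\E W_n^j-\E G'^j|\le n^{C\ell}\sqrt\delta$ for $j\le\ell$. The cases $j=1,2$ compare the mean and variance of $G'$ with those of $G$. The $\ell$th normal moment is a polynomial in these two parameters, with gradient at most $n^{C\ell}$ in the relevant range. Hence $|\E W_n^\ell-\E G^\ell|\le n^{C\ell}\sqrt\delta$, and \eqref{eq:gap} follows.\qed

\subsection{Proof of Theorem \ref{thm:cost}}

By \eqref{eq:gap}, the network is $2k$-normal for some $k\ge ca$. Taking $a_0$ large makes both $k$ and $n\ge e^{ck}$ as large as needed. Since $n^{1/k}\ge e^c$, constant factors can be absorbed into $n^{C/k}$. Part (iii) is Lemma~\ref{lem:arith}(a).

By \eqref{eq:tau}, the rational number $p(1-p)-\tau$ is strictly positive. By Lemma~\ref{lem:arith}(b) it is then at least $n^{-C/k}$. Using \eqref{eq:tau} again, $s_{nd}\ge\epsilon n$ with $\epsilon=n^{-C/k}$. Hence $CV_{nd}\ge\epsilon$, $\bar d_n\ge s_{nd}^2/n\ge\epsilon^2n$ and $\theta\ge\epsilon^2n$. This proves (i). We may assume that $\epsilon^6\ge n^{-1/8}$.

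For (ii), write $T=\bar d_nr_n=Q/S_D$, where $Q=\Y^\top(B_n-\theta\mathbf u\mathbf u^\top)\Y/n$ and $S_D$ is the denominator of $r_n$ divided by $n\bar d_n$. Since $P_4=P_4^*\le Cn^3$, we have $\|B_n\|\le Cn^{3/4}$. Also $\tr B_n^2\le n^2$. The third cumulant of $Q$ is therefore
\[
8n^{-3}\tr(B_n-\theta\mathbf u\mathbf u^\top)^3=-8(\theta/n)^3+O(n^{-1/4}).
\]

A quadratic polynomial in Gaussian variables satisfies $\|\cdot\|_{L^j}\le(j-1)\|\cdot\|_{L^2}$ for $j\ge2$ \cite[Theorem 5.10]{janson}. So $\|Q\|_{L^{12}}\le C$. The matrix in the denominator of $r_n$ lies between $0$ and $D_n$, and $|\mathbf d_n|^2/(n\bar d_n)^2\le1/\bar d_n$. Thus $|\E S_D-1|\le1/\bar d_n$ and $\operatorname{Var}S_D\le2/\bar d_n$, and for any network with $\bar d_n\ge1$,
\begin{equation}\label{eq:denom}
\|S_D-1\|_{L^j}\le Cj\,\bar d_n^{-1/2}.
\end{equation}
Here $\bar d_n\ge\sqrt n$, so the case $j=48$ gives $\Pp(S_D<1/2)\le Cn^{-12}$. As $|T|\le n$, it follows that $\|T\|_{L^{12}}\le C$ and
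\[
\|T-Q\|_{L^6}=\|T(1-S_D)\|_{L^6}\le Cn^{-1/4}.
\]
The third cumulant of $T$ is thus at most $-\epsilon^6$. If a normal variable is at distance $\delta\le1/10$ from $T$, its parameters are bounded, and \eqref{eq:mom} bounds this cumulant by $C\sqrt\delta$ in absolute value. Hence $\Delta(r_n)\ge c\epsilon^{12}$.\qed

\subsection{Sign matrices with a given spectral distribution}

A \emph{Hadamard order} is an integer $t$ for which some sign matrix $H_t$ has $H_tH_t^\top=t\Id$. These orders are closed under products. They include $1$, $2$, $12$ and, by Paley's constructions \cite{paley}, every number $2(3^i+1)$. We shall use the following principle twice.

\begin{itemize}
\item[(O)] Suppose that the blocks in each block row of a partitioned matrix have mutually orthogonal column spaces, and that the blocks in each block column have mutually orthogonal row spaces. Then the nonzero singular values of the matrix are those of all its blocks taken together.
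\end{itemize}
Indeed, the singular value decompositions of the blocks combine into one for the whole matrix.

\begin{lemma}\label{lem:palette}
For $0<\delta<1/2$ there is a Hadamard order $s_0\le\exp\{C\log^2(1/\delta)\}$ with the following property. For every probability measure $\nu$ on $[0,4]$ with mean $1$, there is a sign matrix $B$ of order $s_0$ such that the eigenvalue distribution of $BB^\top/s_0$ is supported in $[0,4]$ and is within $1$-Wasserstein distance $C\delta$ of $\nu$.
\end{lemma}

\begin{proof}
Let $\iota=\lceil\log_2(1/\delta)\rceil$, $a_i=12^i$ and $b_i=4^i(3^i+1)$. With products over $1\le i\le\iota$, put $\Lambda=2^{\iota+2}\prod(a_ib_i)^2$ and $\rho_0=4\prod a_i^2$. Call $\rho$ admissible if
\[
\rho=2^l\prod a_i^{2-j_i}b_i^{j_i},\qquad 0\le l\le\iota+2,\quad j_i\in\{0,1,2\}.
\]
Then $\rho$ and $\Lambda/\rho$ are Hadamard orders, and $\rho_0/\rho=2^{2-l}\prod(1+3^{-i})^{-j_i}$. Let $y\in[\delta,4]$. Since $(1+3^{-i})^3\ge1+3^{1-i}$, a greedy choice of $l,j_1,j_2,\dots$ places $\rho_0/\rho$ in $[y,\min\{4,(1+\delta)y\}]$.

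Let $M=2^\iota$, and let $y_1,\dots,y_M$ be the means of $\nu$ on its $M$ consecutive quantile intervals. Choose admissible $\rho_1,\dots,\rho_M$ so that $x_i=\rho_0/\rho_i$ satisfies $y_i\le x_i\le\min(4,y_i+4\delta)$. The average $\bar x$ lies in $[1,1+4\delta]$, and the uniform law on the $x_i$ is within $C\delta$ of $\nu$.

Put $R=M\Lambda$, $g=R/\rho_0$ and $s_0=gR$. For each $i\le M$ form the $\Lambda/\rho_i=gx_i/M$ sign matrices $\xi\xi^\top\otimes H_{\rho_i}$, where $\xi$ is the tensor product of column $i$ of $H_M$ with a column of $H_{\Lambda/\rho_i}$. We obtain $g\bar x$ matrices of order $R$, with mutually orthogonal column spaces and mutually orthogonal row spaces. Each has $\rho_i$ nonzero singular values, all with square $R^2/\rho_i=s_0x_i$.

Fewer than $g/2$ of these matrices have $x_i<1/2$. Discard $g(\bar x-1)$ of the others, and let $B$ be a block circulant built from the remaining $g$. By (O), each retained matrix gives the eigenvalue distribution of $BB^\top/s_0$ a mass $\rho_i/R=1/(gx_i)$ at $x_i$. This distribution is therefore the uniform law on the $x_i$, with a mass at most $8\delta$ moved to $0$.
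\end{proof}

\subsection{Sign matrices with exactly the required traces}

\begin{lemma}\label{lem:exact}
For every $K\ge2$ there are $h=2\kappa^2$ with $2^K\le h\le C^K$ and a sign matrix $X$ of order $h$ that satisfies \eqref{eq:chain}, \eqref{eq:target} and $\|X\|^2\le Ch$.
\end{lemma}

\begin{proof}
The matrix will have three kinds of useful blocks. The diagonal blocks produce \eqref{eq:chain}. A large number of free blocks make the traces nearly right. A small number of switches then make them exactly right.

\medskip\noindent\emph{Step 1: the target.} For $h\ge K$, define a linear form on polynomials by $\mathcal T[(1+x)^j]=u_j^*$ for all $j\ge0$, and put $t_j=\mathcal T[x^j]$. We need $\tr(XX^\top)^j=t_j$ for $j\le K$. Since $t_0=h$ and $t_1=h^2$, this is automatic for $j\le1$. Every $t_j$ is an integer multiple of $h$. The number of Dyck paths of length $2j$ is the Catalan number $\mathrm{Cat}_j$, and each weight lies in $[h,h+K]$, so
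\begin{equation}\label{eq:cat}
|t_j/h^j-h\,\mathrm{Cat}_j|\le C^K,\qquad j\le K.
\end{equation}
The proof of Lemma~\ref{lem:crit}, with $\gamma=h$, $\tau=1/8$ and $z^2=4y$, shows that
\[
\mathcal F(y):=\exp\Big(\sum_{j\ge1}\frac{u_j^*y^j}{2j}\Big)=\sum_{j\ge0}\binom{h+2j-1}{2j}(2j-1)!!\,y^j.
\]
The target for $\det(\Id-yXX^\top)$ therefore has integer coefficients:
\begin{equation}\label{eq:series}
\exp\Big(-\sum_{j\ge1}\frac{t_jy^j}{j}\Big)=(1+y)^h\,\mathcal F\Big(\frac y{1+y}\Big)^{-2}\in\Z[[y]].
\end{equation}

\noindent\emph{Step 2: the choices for a free block.} Let $T_j$ be the Chebyshev polynomials and $\eta=(K+1)^{-2}$. For a sign matrix $B$ of order $t$ put
\[
\Psi(B)=\Big(\frac1t\tr T_j\Big(\frac{BB^\top}{2t}-\Id\Big)\Big)_{2\le j\le K}\in\mathbb R^{K-1}.
\]
Write $x=2+2\cos\vartheta$ with $\vartheta\in[0,\pi]$, so that $T_j(x/2-1)=\cos j\vartheta$. Under the density $(1-\cos\vartheta)/\pi$, the variable $x$ has moments $\mathrm{Cat}_j$, and $\cos j\vartheta$ has mean zero for $j\ge2$. For $2\le j\le K$ consider
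\[
\pi^{-1}\big[1-\cos\vartheta\pm\eta\{\cos j\vartheta-\cos(K+1)\vartheta\}\big].
\]
These are probability densities, because $0\le1-\cos l\vartheta\le l^2(1-\cos\vartheta)$. Under them $x$ has mean $1$, and the mean of $(\cos l\vartheta)_{2\le l\le K}$ is $\pm\eta/2$ times the coordinate vector of index $j$.

Apply Lemma~\ref{lem:palette} to these laws with $\delta=cK^{-5}$. Since $|T_l'|\le l^2$ on $[-1,1]$, we obtain matrices $B_j^\pm$ of order $s_0\le C^K$ with $\Psi(B_j^\pm)$ within $\ell^1$-distance $\eta/4$ of these vectors. Comparing support functions shows that the convex hull of the $\Psi(B_j^\pm)$ contains the $\ell^1$-ball of radius $\eta/4$ about $0$. Now set
\[
\kappa_0=2^Ls_0,\qquad s=2\kappa_0^2,\qquad \kappa=m\kappa_0,\qquad h=m^2s,
\]
where $m\ge2^{5K+2}$ is a power of two to be fixed in Step 6. Let $w=2^\omega$ be the power of two in $[\sqrt h,2\sqrt h)$. Replace each $B_j^\pm$ by $B_j^\pm\otimes H_{s/s_0}$. It then has order $s$, norm at most $2\sqrt s$, and the same $\Psi$.

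\medskip\noindent\emph{Step 3: the switches.} Let $V$ have entries in $\{0,\pm1\}$ and a Hadamard order $t$. Let $|V|$ be its entrywise absolute value, and let $V^c$ be $H_t$ with the entries on the support of $V$ set to zero. Then
\[
\mathcal S(V)=\begin{pmatrix}V+V^c&V-V^c\\V-V^c&V+V^c\end{pmatrix}
\]
is a sign matrix. It acts as $2V$ on the vectors $(y,y)$ and as $2V^c$ on the vectors $(y,-y)$. Its norm is at most $2\sqrt t+2\||V|\|$.

For $2\le k\le K$ and $0\le i\le2k\omega$, start from the $k\times k$ matrix with ones on the diagonal and the superdiagonal, $\pm1$ in position $(k,1)$, and zeros elsewhere. Repeat its rows and columns, using $2k$ fixed multiplicities that are powers of two, are at most $w$, and have product $2^i$. Pad with zeros to order $ms/2\ge Kw$, and call the result $V_{k,i}^\pm$. A \emph{switch of type $(k,i)$} is the sign matrix of order $2ms$
\[
\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\mathcal S(V),\qquad V=V_{k,i}^\pm.
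\]
Its nonzero singular values are those of $4V$ and $4V^c$. As $\||V|\|\le2w$, they are at most $C\sqrt h$. A \emph{flip} changes the sign $\pm$ and leaves $V^c$ unchanged.

The support of the $k\times k$ matrix is a cycle. Each proper square submatrix has at most one perfect matching, so its squared determinant does not depend on the sign. The full squared determinant is $0$ for one sign and $4$ for the other. By the Cauchy--Binet formula, a flip changes $\det(\Id-16yVV^\top)$ by exactly $\pm4\cdot2^i(16y)^k$. Consequently:
\begin{itemize}
\item[(S1)] a flip leaves $\tr(16VV^\top)^j$ unchanged for $j<k$, and changes it by $\pm4k\,16^k2^i$ for $j=k$;
\item[(S2)] a flip exchanges $k$ eigenvalues of $16VV^\top$ for $k$ others, all in $[0,64w^2]$.
\end{itemize}
Take $g_0=2^{5K+2}K^2(s+\omega)$ switches of each type in each of the two states. Their total number $g$ is at most $C^K\omega^2$.

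\medskip\noindent\emph{Step 4: the assembly.} Assume that $g\le m/4$. Divide the rows and the columns into $m-g$ groups. Group $a$ has size $f_ams$, where $f_a=2$ for $a\le g$ and $f_a=1$ otherwise, so the total is $h$. For each $a$ choose mutually orthogonal sign vectors $\xi_{ab}$, $1\le b\le m-g$, of length $f_am$ and with $\xi_{aa}=\one$. When $f_a=2$, take them of the form $(\xi,\xi)$.

Place the $g$ switches in the blocks $(1,2),(2,3),\dots,(g,1)$. Every other block $(a,b)$ is
\[
\xi_{ab}\xi_{ba}^\top\otimes X_{ab}
\]
for a sign matrix $X_{ab}$ of order $s$. The row and column spaces of a switch consist of vectors $(y,-y)$, so (O) applies. The nonzero singular values of the resulting sign matrix $X$ are those of the switches and those of the matrices $m\sqrt{f_af_b}\,X_{ab}$.

The $m_0=(m-2g)(m-2g-1)$ blocks with $a\ne b$ and $a,b>g$ are called free. Each of their $X_{ab}$ will be one of the $B_j^\pm$. In the remaining off-diagonal blocks we take $X_{ab}=H_s$.

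\medskip\noindent\emph{Step 5: the diagonal blocks.} On functions on $\{\pm1\}^L$ define
\[
(U\varphi)(z_1,\dots,z_L)=\frac{z_1}2\sum_{z'=\pm1}\varphi(z_2,\dots,z_L,z').
\]
The functions $\chi_0=1$ and $\chi_j=z_1\cdots z_j$ are orthogonal. They satisfy $U\chi_j=\chi_{j+1}$ and $U^\top\chi_j=\chi_{j-1}$, with $\chi_{-1}=\chi_{L+1}=0$. Let $\Sigma$ be the cyclic shift of order $4f_as_0$, and put
\[
U_a=2U\otimes\Sigma\otimes\J_{\kappa_0/(4f_a)},\qquad V_a=U_a-U_a^\top,\qquad X_{aa}=\mathcal S(V_a).
\]
The supports of $\Sigma$ and $\Sigma^\top$ are disjoint. So $V_a$ has entries in $\{0,\pm1\}$, order $\kappa_0^2=s/2$, and $\||V_a|\|\le\kappa_0$.

On the vectors $\hat\chi_j=(\chi_j\otimes\one,\chi_j\otimes\one)\in\mathbb R^s$, both $X_{aa}$ and $-X_{aa}^\top$ act as $(\kappa_0/f_a)(U-U^\top)$. Let $\sqrt h\,\e_j$ be the vector equal to $\one\otimes\hat\chi_j$ in every group. The off-diagonal blocks and their transposes annihilate these vectors, and the diagonal block supplies a factor $f_am$. This gives \eqref{eq:chain}. All blocks have norm at most $C\sqrt h$, so $\|X\|^2\le Ch$. Both conclusions hold for every choice of the free blocks and every state of the switches.

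\medskip\noindent\emph{Step 6: the approximate adjustment.} Let $\phi_j(x)=T_j\{x/(2h)-1\}$. For $2\le j\le K$,
\[
\tr\phi_j(XX^\top)=s\sum_{(a,b)\text{ free}}\Psi_j(X_{ab})+R_j.
\]
The term $R_j$ comes from the other $h-m_0s\le5gms$ eigenvalues, which lie in $[0,Ch]$. It does not depend on the free blocks, and $|R_j|\le C^Kgms$. By \eqref{eq:cat} and Step 2, $|\mathcal T[\phi_j]|\le C^K$. The vector with entries $(\mathcal T[\phi_j]-R_j)/(sm_0)$ thus has $\ell^1$-norm at most $C^Kg/m$.

We have $g\le C^K\omega^2$ and $\omega\le\log_2m+CK$, with constants that do not depend on $m$. So we may fix $m=2^{C_1K}$, with $C_1$ a large absolute integer, such that $g\le m/4$ and this norm is at most $\eta/4$. Then $2^K\le h\le C^K$, and the vector is a convex combination of the $\Psi(B_j^\pm)$. Round $m_0$ times the weights to neighbouring integers with sum $m_0$, and fill the free blocks accordingly. This gives
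\[
|\tr\phi_j(XX^\top)-\mathcal T[\phi_j]|\le2Ks,\qquad 0\le j\le K.
\]

Let $\psi_j(x)=T_j\{x/(32w^2)-1\}$. It is bounded by $1$ on $[0,64w^2]\supset[0,4h]$, so its coefficients in the basis $(\phi_l)$ are at most $2$ in absolute value. Hence
\begin{equation}\label{eq:start}
\mathcal E:=\max_{j\le K}|\tr\psi_j(XX^\top)-\mathcal T[\psi_j]|\le4K^2s.
\end{equation}

\noindent\emph{Step 7: the congruences.} Let $\mathcal G$ be the multiplicative group of series $1+4\sum_{j\ge1}z_j(16y)^j$ with $z_j\in\Z$, taken modulo $y^{K+1}$. Suppose that $\sum_jc_jy^j=\exp(-\sum_j\sigma_jy^j/j)$ has integer coefficients and that $2^{5K+2}$ divides $\sigma_1,\dots,\sigma_K$. Newton's identities give $2^{5K+2}\mid jc_j$, hence $2^{4K+2}\mid c_j$, for $1\le j\le K$. So the series belongs to $\mathcal G$.

This applies to the target \eqref{eq:series}, since $h\mid t_j$. It also applies to $\det(\Id-yXX^\top)$ before any flip. Indeed, each ordinary block contributes a multiple of $m^2$ to $\tr(XX^\top)^j$, and the switches come in sets of $g_0$ identical copies. By Step 3, a flip multiplies the determinant by an element of $\mathcal G$. The determinant therefore always stays in $\mathcal G$.

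\medskip\noindent\emph{Step 8: the exact adjustment.} We treat $k=2,\dots,K$ in turn. Suppose that $\tr(XX^\top)^j=t_j$ for $j<k$, and let $\mathcal E_k$ be the current value of $\mathcal E$. By Step 7 and Newton's identities,
\[
t_k-\tr(XX^\top)^k=4k\,16^kz\qquad\text{for some }z\in\Z.
\]
Write $|z|=z_1w^{2k}+z_0$ with integers $z_1\ge0$ and $0\le z_0<w^{2k}$. The leading coefficient of $\psi_k$ is $(16w^2)^{-k}/2$, so $2kz_1\le\mathcal E_k$.

Flip $z_1$ switches of type $(k,2k\omega)$, and one switch of type $(k,i)$ for each power $2^i$ in the binary expansion of $z_0$, all in the direction given by the sign of $z$. By (S1), the traces are now right up to order $k$. By (S2), each flip changes each $\tr\psi_j(XX^\top)$ by at most $2k$. Hence
\[
\mathcal E_{k+1}\le\mathcal E_k+2k(z_1+2k\omega)\le2\mathcal E_k+4K^2\omega.
\]
Together with \eqref{eq:start}, this gives $\mathcal E_k\le2^{K+2}K^2(s+\omega)\le g_0$ at every stage. So the switches required are always available, and after stage $K$ the matrix satisfies \eqref{eq:target}.
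\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}(ii)}

Let $K$ be large, and take the split network given by Lemma~\ref{lem:exact}. Then $c\log n\le K\le C\log n$. By Lemma~\ref{lem:split}, the network is $(2K+1)$-normal, $p=CV_{nd}=1/2$, and $x_i\le Ch$, so that $\|B_n\|\le C\sqrt n$. The variable $I_n^*=2W_n=(n-1)I_n+1$ is symmetric with variance $1$. Let $\varphi$ be its characteristic function, let $Z$ be standard normal, and put $\epsilon=h^{-K/2}$ and $j_*=\lfloor h^{1/4}\rfloor$.

\medskip\noindent\emph{Higher moments.} Let $u_k=\sum_ix_i^k$, so that $u_1=h(h+1)$. By \eqref{eq:vn},
\[
\E(I_n^*)^{2j}=\frac{(2j)!}{(h)_{2j}}\Big(\frac{u_1}2\Big)^j\,[y^j]\exp\Big(y+\sum_{k=2}^jb_ky^k\Big),\qquad b_k=\frac{u_k}{2k}\Big(\frac2{u_1}\Big)^k,
\]
where $[y^j]$ extracts a coefficient. The same formula, with $u_k^*$ in place of $u_k$, gives $\E Z^{2j}$. In both cases $0\le b_k\le(C/h)^{k-1}$ for $2\le k\le j_*$, and the two sequences agree for $k\le K$.

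On the circle $|y|=j\le j_*$, the two exponents have modulus at most $j+1$ and differ by at most $2j(Cj/h)^K$. By Cauchy's estimate and Stirling's formula, the two coefficients differ by at most
\[
2j\,e^{j+1}j^{-j}(Cj/h)^K\le Cj^{3/2}(Ch^{-3/4})^K/j!\le\epsilon/j!.
\]
Since $(h)_{2j}\ge u_1^j$, we get $|\E(I_n^*)^{2j}-\E Z^{2j}|\le\epsilon\,\E Z^{2j}$ for $j\le j_*$. As $\log(1/\epsilon)\le C\log^2h$, Taylor's formula for the cosine gives
\begin{equation}\label{eq:low}
|\varphi(t)-e^{-t^2/2}|\le\epsilon e^{t^2/2}+3\frac{(t^2/2)^{j_*}}{j_*!}\le2\sqrt\epsilon\qquad\text{for }t^2\le\log(1/\epsilon).
\end{equation}

\noindent\emph{Large frequencies.} Pair the eigenvalues $\pm\sqrt{x_i}$ and use polar coordinates in each pair. Then $I_n^*$ is distributed as
\[
\frac{\sum_i\sqrt{x_i}\,E_i\cos\Theta_i}{\sum_iE_i},
\]
where the $E_i$ are standard exponential, the $\Theta_i$ are uniform angles, and all are independent. Since $\sum_ix_i\ge h^2$ and $x_i\le Ch$, at least $ch$ indices have $x_i\ge h/2$. Outside an event of probability $Ce^{-ch}$, a quarter of them have $E_i\ge1$, and $\sum_iE_i\le2h$. The coefficient of $\cos\Theta_i$ is then at least $(8h)^{-1/2}$ for these indices.

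The characteristic function of $\cos\Theta_i$ is the Bessel function $J_0$, and $|J_0(x)|\le\exp\{-c\min(x^2,1)\}$. Conditioning on the $E_i$ gives
\[
|\varphi(t)|\le e^{-c\min(t^2,h)}+Ce^{-ch}.
\]
With \eqref{eq:low}, this shows that $|\varphi(t)-e^{-t^2/2}|\le\min(t^2,C\epsilon^c)$ for all $t$. Esseen's smoothing inequality \cite[Section XVI.3]{feller} now yields
\[
\sup_x|\Pp(I_n^*\le x)-\Phi(x)|\le\frac1\pi\int_{-1/\epsilon}^{1/\epsilon}\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+C\epsilon\le C\epsilon^c\log(1/\epsilon).
\]
Since $\log(1/\epsilon)\ge c\log^2n$, the right side is at most $\exp(-c\log^2n)$.\qed

\section*{Conclusion}

We have shown that the best accuracy of the normal approximation to Moran's $I$ on simple networks is $\exp\{-\Theta(\log^2n)\}$. It can be reached only for special values of $n$, and only on dense heterogeneous networks where assortativity is not asymptotically normal. The constants have not been optimized and the networks constructed are very large, so the results do not explain simulations at moderate sizes.

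Three questions remain. First, we have not determined the best accuracy for $r_n$ alone; its denominator is not rotation invariant, so \eqref{eq:vn} is unavailable. Second, the lower bounds use the integrality of $A_n$ and do not cover arbitrary real proximity weights. Third, Corollary~\ref{cor:poly}(iii) bounds the density of the sizes that allow an error $n^{-a}$, and we do not know whether this density is positive for every fixed $a$.

\begin{thebibliography}{99}
\bibitem{source} K. Ait Braham, L.-P. Rivest and T. Duchesne (2026). Asymptotic null distributions of Moran's $I$ and assortativity in large networks. arXiv:2610.08711.
\bibitem{aw} R. Askey and J. Wimp (1984). Associated Laguerre and Hermite polynomials. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 96, 15--37.
\bibitem{bl} Y. Bilu and N. Linial (2006). Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26, 495--519.
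\bibitem{cliff} A. D. Cliff and J. K. Ord (1981). \emph{Spatial Processes: Models and Applications}. Pion.
\bibitem{craigen} R. Craigen (1995). Constructing weighing matrices by the method of weaving. \emph{J. Combin. Des.} 3, 1--13.
\bibitem{ff} J. Faraut and F. Fourati (2016). Markov--Krein transform. \emph{Colloq. Math.} 144, 137--156.
\bibitem{feller} W. Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\bibitem{flajolet} P. Flajolet (1980). Combinatorial aspects of continued fractions. \emph{Discrete Math.} 32, 125--161.
\bibitem{janson} S. Janson (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{kp} H. H. Kelejian and I. R. Prucha (2001). On the asymptotic distribution of the Moran $I$ test statistic with applications. \emph{J. Econometrics} 104, 219--257.
\bibitem{kerov} S. Kerov (1998). Interlacing measures. \emph{Amer. Math. Soc. Transl. Ser. 2} 181, 35--83.
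\bibitem{khar} H. Kharaghani (1985). New class of weighing matrices. \emph{Ars Combin.} 19, 69--72.
\bibitem{kratt} C. Krattenthaler (1999). Advanced determinant calculus. \emph{S\'em. Lothar. Combin.} 42, B42q.
\bibitem{mp} P. Mergny and M. Potters (2021). Rank one HCIZ at high temperature: interpolating between classical and free convolutions. arXiv:2101.01810.
\bibitem{moran} P. A. P. Moran (1950). Notes on continuous stochastic phenomena. \emph{Biometrika} 37, 17--23.
\bibitem{vn} J. von Neumann (1941). Distribution of the ratio of the mean square successive difference to the variance. \emph{Ann. Math. Statist.} 12, 367--395.
\bibitem{newman} M. E. J. Newman (2003). Mixing patterns in networks. \emph{Phys. Rev. E} 67, 026126.
\bibitem{nik} V. Nikiforov (2015). Extrema of graph eigenvalues. arXiv:1502.00359.
\bibitem{paley} R. E. A. C. Paley (1933). On orthogonal matrices. \emph{J. Math. and Phys.} 12, 311--320.
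\bibitem{rr} P. M. Robinson and F. Rossi (2014). Improved Lagrange multiplier tests in spatial autoregressions. \emph{Econometrics J.} 17, 139--164.
\bibitem{ssz} A. Sah, M. Sawhney and D. G. Zhu (2024). Local limit theorem for joint subgraph counts. arXiv:2412.09535.
\bibitem{sen} A. Sen (1976). Large sample-size distribution of statistics used in testing for spatial correlation. \emph{Geogr. Anal.} 8, 175--184.
\bibitem{tb} M. Tiefelsdorf and B. Boots (1995). The exact distribution of Moran's $I$. \emph{Environ. Plan. A} 27, 985--999.
\end{thebibliography}

\end{document}
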